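# Local Minima in Sufficient Dimension Reduction: A Maximum Principle for Student Predictors and a Characterization of Normality under Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Ensemble conditional variance estimation* (ECVE) and related forward regression methods search for the central subspace by local minimization of a nonconvex criterion. We study which predictor distributions allow the population criterion to have spurious local minima. For multivariate Student predictors with any degrees of freedom, every local minimizer contains the central subspace or is contained in it. This holds for every regression, every structural and working dimension and every characteristic ensemble, without smoothness conditions. In single-index models with spherical Student predictors, the population gradient flow converges exponentially, at a rate that does not depend on the number $p$ of predictors.

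In the opposite direction, consider densities with light tails, a class that includes all sub-Gaussian ones. Among these, the normal is the only one for which the Bayes error rate is free of traps in all classification problems. The counterexamples use $p-1$ indices. For the ECVE criterion itself, one index suffices to produce a trap for three classes of non-normal predictors: those with i.i.d. coordinates and square integrable density, sub-Gaussian elliptical ones, and symmetric log-concave ones with compact support.

## 1 Introduction

Consider a response $Y$ and a predictor $X\in\mathbb R^p$, $p\ge2$, defined on a common probability space, and suppose throughout that $X$ has a Lebesgue density. Linear sufficient dimension reduction looks for a subspace $\mathcal S$ with

$$Y\perp\!\!\!\perp X\mid P_{\mathcal S}X,\tag{1}$$

where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. The smallest such subspace, when it exists, is the *central subspace* $\mathcal S_{Y|X}$. Its dimension is the *structural dimension* [6].

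Inverse regression methods such as *sliced inverse regression* [14] reduce the search to an eigenvalue problem. They need the linearity condition, which holds for all subspaces only when $X$ is elliptical [7]. Forward regression methods dispense with this condition. They include *minimum average variance estimation* [19], its sliced and ensemble versions [18, 21], and the *conditional variance estimators* CVE and ECVE of Fertl and Bura [8, 9]. Up to trimming, their population criteria have the form

$$L(\mathcal U)=\int \mathbb E\,\mathrm{Var}\big(f_t(Y)\mid P_{\mathcal U}X\big)\,dF_T(t).\tag{2}$$

Here $\{f_t\}$ is an ensemble of transformations, $F_T$ is a distribution on its index set, and $\mathcal U$ ranges over the subspaces of a *working dimension* $d$.

Fertl and Bura [9] identify the central subspace as the global minimizer of (2) and study the global minimizer of a sample version. What is computed in practice is the outcome of a gradient descent. We ask whether the freedom from distributional assumptions survives this passage from global to local minimization.

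For normal $X$, Bietti, Bruna and Pillaud-Vivien [2] described the critical points of the least squares form of (2) and proved global convergence of its gradient flow, using Hermite expansions. For other designs there are results on single-index models with a known link. Yehudai and Shamir [20] treat monotone links. Bruna, Pillaud-Vivien and Zweig [5] treat spherical and nearly normal designs under conditions on the link and the design. We know of no earlier non-normal law for which spurious local minima are excluded in all regressions, and of no converse to the normal case.

In this paper we provide both.

* For every multivariate Student law, all local minimizers of (2) are nested with the central subspace, provided the ensemble is characteristic (Theorem 2). With the correct working dimension, the central subspace is the only local minimizer. The reason is an elliptic differential inequality satisfied by the criterion.
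* Under a light tail condition, $X$ is normal if and only if no Bayes risk criterion has a trap (Theorem 6). No symmetry, independence or smoothness of the design is assumed. For three classes of non-normal designs, traps already occur for (2) with a single index (Theorem 7).

All results concern population criteria.

Section 2 fixes the notation and defines traps. Section 3 treats Student and normal predictors, and Section 4 contains the converse results. Section 5 works out an example and Section 6 discusses what remains open. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $Gr(p,d)$, $1\le d<p$, for the Grassmann manifold of $d$-dimensional subspaces of $\mathbb R^p$, and $f$ for the density of $X$ in the coordinates in use. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Ensembles and Bayes risks

We encode an ensemble as a map $\Phi$ into a separable Hilbert space $\mathbb H$, with $\mathbb E\|\Phi(Y)\|^2<\infty$. For (2), $\mathbb H=L^2(F_T)$ and $\Phi(y)=(f_t(y))_t$. The choice $\Phi(y)=y$ gives CVE. Put

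$$m=\mathbb E(\Phi(Y)\mid X),\qquad m_{\mathcal U}=\mathbb E(m\mid P_{\mathcal U}X).$$

Then $L(\mathcal U)=\mathbb E\|\Phi(Y)\|^2-\mathbb E\|m_{\mathcal U}\|^2$. In [9] the same function is parametrized by an orthonormal basis of $\mathcal U^\perp$.

Suppose $f>0$. Then $m$ is a function of $P_{\mathcal S}X$ exactly when it is invariant almost everywhere under translations orthogonal to $\mathcal S$. Hence there is a smallest such subspace, denoted by $\mathcal S_\Phi$. A bounded ensemble is *characteristic* if $Q\mapsto\int\Phi\,dQ$ is one-to-one on probability laws, and then $\mathcal S_\Phi=\mathcal S_{Y|X}$. The indicator and Fourier ensembles are characteristic when $F_T$ has a positive density.

For bounded loss functions $\ell_1,\dots,\ell_J$, the *Bayes risk* of the reduction $P_{\mathcal U}X$ is

$$B(\mathcal U)=\mathbb E\min_j\mathbb E\big(\ell_j(Y)\mid P_{\mathcal U}X\big).$$

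For $Y\in\{1,\dots,J\}$ and $\ell_j(y)=1_{\{y\ne j\}}$, this is the *error rate*. Up to an additive constant, both $L$ and $B$ equal $-R$, where

$$R(\mathcal U)=\mathbb E\,\Psi(m_{\mathcal U}).\tag{3}$$

For $L$ take $\Psi=\|\cdot\|^2$. For $B$ take $\Phi=-(\ell_j)_j$ and $\Psi(x)=\max_jx_j$. We call $\Psi$ *regular* if it is twice continuously differentiable with $cI\preceq\Psi''\preceq CI$.

**Lemma 1.** *Let $\Psi$ be regular or the maximum. Then $R$ is continuous on $Gr(p,d)$, and the map $m\mapsto R$ is continuous from $L^2$ to the uniform norm.*

*Proof.* The second claim follows from $|\Psi(x)-\Psi(y)|\le C(1+\|x\|+\|y\|)\|x-y\|$. For the first we may therefore assume $\|m\|\le M$. Let $A$ and $F$ be the integrals of $mf$ and $f$ over the fibers of $P_{\mathcal U}$. Then

$$R(\mathcal U)=\int_{\mathcal U}\tilde\Psi(A,F),\qquad\tilde\Psi(A,F)=F\,\Psi(A/F),\tag{4}$$

and $\tilde\Psi$ is Lipschitz on the cone $\{\|A\|\le MF\}$. Rotating $\mathcal U$ amounts to rotating $mf$ and $f$, and rotations act continuously on $L^1$. ∎

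### 2.2 Traps

**Definition.** An open set $\mathcal O\subset Gr(p,d)$ is a *trap* for a continuous criterion $L$ if

$$\min_{Gr(p,d)}L<\inf_{\mathcal O}L<\min_{\partial\mathcal O}L.$$

A trap contains a local minimizer that is not global. It also contains an open set of starting points from which no continuous descent path reaches a global minimizer.

Traps survive small uniform perturbations. So if a continuous sample criterion converges uniformly in probability, as in [9, Theorem 10], it inherits each trap with probability tending to one.

An invertible affine transformation of $X$ changes the criteria by a homeomorphism of $Gr(p,d)$ that preserves inclusions. We may therefore standardize $X$ when studying traps and local minima.

## 3 Student and normal predictors

We refer to the following assumptions.

**(T)** *$X$ is an invertible affine image of a standard Student vector, whose density is proportional to $(1+\|x\|^2)^{-(\nu+p)/2}$ for some $\nu>0$.*

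**(N)** *$X$ is nondegenerate normal.*

Assumption (T) includes the multivariate Cauchy law, so $X$ need not have a mean. Orthonormal marginals of a standard Student vector are standard Student with the same $\nu$.

**Theorem 2.** *Assume (T) or (N). Let $\Psi$ be regular and $\mathcal S=\mathcal S_\Phi$. Suppose $\mathcal U$ is a local maximizer of $R$ among the members of $Gr(p,d)$ that contain $\mathcal U\cap\mathcal S$. Then*

$$\mathcal U\subseteq\mathcal S\qquad\text{or}\qquad\mathcal S\subseteq\mathcal U.$$

*In particular, every local minimizer of $L$ is a global minimizer if $d\ge\dim\mathcal S$, and lies in $\mathcal S$ if $d\le\dim\mathcal S$.*

The least squares case under (N) is essentially contained in [2]. The new content is (T).

Theorem 2 also justifies a search that adds one direction at a time. Let $\mathcal U_0=\{0\}$, and let $\mathcal U_j$ be any local minimizer of $L$ among the $j$-dimensional subspaces containing $\mathcal U_{j-1}$. By induction, $\mathcal U_j\subseteq\mathcal S$ for $j\le k=\dim\mathcal S$, and so $\mathcal U_k=\mathcal S$.

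The main building block is the following identity. Let $(Z_0,Z,W)\in\mathbb R^{k_0}\times\mathbb R^{k-k_0}\times\mathbb R^l$ be standard Student, where $k_0=0$ is allowed, and let $m=g(Z_0,Z)$ be square integrable. For $\alpha\in\mathbb R^l$ and $\beta\in\mathbb R^{l\times(k-k_0)}$ put

$$h(z_0,\alpha,\beta)=\mathbb E(m\mid Z_0=z_0,\ W-\beta Z=\alpha),\qquad R(\beta)=\mathbb E\,\Psi\big(h(Z_0,W-\beta Z,\beta)\big).$$

Let $N_\alpha=\sum_i\alpha_i\partial_{\alpha_i}$, $N_\beta=\sum_{i,j}\beta_{ij}\partial_{\beta_{ij}}$ and $N=N_\alpha+N_\beta$. With $r=(1+\|z_0\|^2)^{1/2}$, let $\mathcal D$ be the list of vector fields $r\partial_{\alpha_i}$, $\partial_{\beta_{ij}}$ and $N$.

**Theorem 3.** *If $\Psi$ is regular, then $R(\beta)$ is twice continuously differentiable and*

$$\Delta_\beta R+N_\beta(N_\beta+\nu+k)R=\mathbb E\sum_{D\in\mathcal D}\Psi''(h)[Dh,Dh]\ \ge 0,\tag{5}$$

*where $h$ and $Dh$ are evaluated at $(Z_0,W-\beta Z,\beta)$.*

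The operator on the left is elliptic, has no term of order zero, and depends neither on the link $g$ nor on $\Psi$. Hence $R$ obeys a maximum principle, which extends to nonsmooth losses.

**Corollary 4.** *Assume (T) or (N), and that (1) holds for a subspace of dimension at most $d$. Then no Bayes risk $B$ has a trap in $Gr(p,d)$.*

*Proof.* The function $\Psi_\tau(x)=\tau\log\sum_je^{x_j/\tau}+\tau\|x\|^2$ is regular. As $\tau\downarrow0$ it tends to $\max_jx_j$ uniformly on bounded sets. A trap for $B$ would thus contain a local maximizer $\mathcal U$ of (3) with $\Psi=\Psi_\tau$, for some small $\tau$. Theorem 2 gives $\mathcal U\supseteq\mathcal S_\Phi$. Then $m_{\mathcal U}=m$, so $\mathcal U$ minimizes $B$ globally, a contradiction. ∎

For a single index, (5) also gives the speed of descent.

**Theorem 5.** *Let $X$ be standard Student, $d=1$, and $m=g(b^TX)$ nonconstant, with $\|b\|=1$. Then $L$ depends on $\mathcal U$ only through its angle $\vartheta$ with $b$, and*

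$$\frac{dL}{d\vartheta}\ge c\,\sin\vartheta\cos\vartheta,\qquad0<\vartheta<\pi/2,$$

*where $c>0$ depends only on $g$ and $\nu$. The gradient flow of $L$, stopped if it reaches $\operatorname{span}\{b\}$, satisfies $\tan\vartheta(t)\le e^{-ct}\tan\vartheta(0)$.*

A uniformly distributed start has $\tan\vartheta(0)=O_P(\sqrt p)$. For every fixed link, the flow therefore reaches accuracy $\varepsilon$ in time $O_P(\log(p/\varepsilon))$.

This fails for normal predictors. A Hermite link of degree $s\ge2$ gives $L=\mathrm{const}-c\cos^{2s}\vartheta$ and a time of order $p^{s-1}$, which is the effect of the information exponent [1, 2]. The role of the radial law in spherical single-index problems has also been studied, for other algorithms, in [12].

## 4 Light-tailed predictors

**(L)** *$\mathbb E\exp\{c\|X\|\log(1+\|X\|)\}<\infty$ for every $c>0$.*

Assumption (L) holds for all sub-Gaussian laws. In particular it holds under the compact support assumption (E.2) of [9].

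A random variable $W$ is *self-decomposable* if, for each $\lambda\in(0,1)$, it has the law of $\lambda W+\xi$ for some $\xi$ independent of $W$.

**Theorem 6.** *Under (L), the following are equivalent.*

1. *$X$ is normal.*
2. *No Bayes risk has a trap in $Gr(p,d)$, for any $d$ and any response that satisfies (1) with $\dim\mathcal S\le d$.*
3. *The error rate has no trap in $Gr(p,p-1)$ whenever the class probabilities are smooth functions of $p-1$ linear combinations of $X$.*

*Even without (L), statement 3 implies that, for every unit vector $v$, the conditional law of $v^TX$ given $P_{v^\perp}X$ is almost surely self-decomposable.*

The proof magnifies the criterion near the true subspace, where tilting the subspace amounts to adding noise to the index. Absence of traps means that scaling up this noise never helps in any decision problem. That such an ordering of location experiments forces a convolution relation is a classical consequence of Blackwell's theory [3, 13], and we include the short argument. Together with Corollary 4, the last assertion of the theorem agrees with the known self-decomposability of Student laws [10].

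In three classes of designs, the conditional variance criterion and a single index are enough. Below, $G$ is standard normal in $\mathbb R^p$ and $\sigma>0$ is independent of $G$.

**Theorem 7.** *Assume one of the following.*

* *(a) $X$ is not normal and is an invertible affine image of a vector with i.i.d. coordinates that have a square integrable density.*
* *(b) $X$ is elliptical, but is not an affine image of $\sigma G$ with $\sigma$ constant or unbounded. This covers every sub-Gaussian elliptical law other than the normal.*
* *(c) $X$ is symmetric about the origin and has a log-concave density with compact support.*

*Then there are a unit vector $b$ and a link $g\in C_c^\infty(\mathbb R)$ such that $L$ has a trap in $Gr(p,1)$ for $\Phi(y)=y$ and $Y=g(b^TX)+\epsilon$, where $\epsilon$ is any square integrable error independent of $X$. In case (c), the trap can be placed within any prescribed angle of the hyperplane $b^\perp$.*

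Every characteristic ensemble has the same trap for a suitable response. To see this, rescale $g$ so that $|g|\le1/2$, and take distinct laws $Q_0,Q_1$. Let $Y$ have conditional law $(\frac12-g)Q_0+(\frac12+g)Q_1$, with $g$ evaluated at $b^TX$. Then $m$ is a constant plus $g(b^TX)$ times a nonzero vector. So $L$ changes only by an additive constant and a positive factor.

Theorems 2 and 7 thus show that the ECVE criterion is free of traps in all regressions only at the normal law, both among i.i.d. designs with square integrable density and among sub-Gaussian elliptical designs. Of the three simulation designs in [9], the first is covered by Theorem 2, the second by Theorem 7, and the third by Theorem 6.

## 5 An example

Let $X$ be spherical, $Y=(b^TX)^2+\epsilon$ and $\Phi(y)=y$. For a unit vector $u$, put $\rho=u^Tb$, and let $v$ be a unit vector orthogonal to $u$. Then

$$\mathbb E\big((b^TX)^2\mid u^TX=y\big)=\rho^2y^2+(1-\rho^2)\,\mathbb E\big((v^TX)^2\mid u^TX=y\big).$$

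For each of the following laws, the last expectation is a constant plus $\kappa y^2$. Therefore

$$L=\mathrm{Var}(Y)-\mathrm{Var}\big((b^TX)^2\big)\,\{\rho^2+\kappa(1-\rho^2)\}^2.$$

| Law of $X$ | $\kappa$ | $L$ as a function of $\rho$, at $\rho=0$ |
|---|---|---|
| Standard Student, $\nu>4$ | $1/(\nu-1)$ | nondegenerate maximum |
| Standard normal | $0$ | degenerate maximum |
| Uniform on the unit ball | $-1/(p+1)$ | spurious local minimum |

In the last case $\{\rho^2<1/(p+2)\}$ is a trap. It contains a uniformly distributed start with probability tending to $\mathbb P(|G_1|<1)\approx0.68$ as $p\to\infty$. This is the simplest case of the oscillation of Gegenbauer polynomials discussed in [5].

## 6 Discussion

Forward regression criteria identify the central subspace without the linearity condition, but the success of a local search depends strongly on the design. Under (L), a guarantee against traps for all regressions and losses requires normality. Student predictors have the guarantee in every structural dimension, and for a single index they also remove the plateaus of the normal case.

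Three questions remain.

* Theorem 6 uses the error rate and $p-1$ indices, and its traps come from oscillating links and lie near the true subspace. We do not know whether the conditional variance criterion alone characterizes the normal among all laws satisfying (L).
* We have not determined all heavy-tailed laws without traps. Theorems 6 and 7 give only necessary conditions for these.
* A sample criterion may have shallow local minima even when the population criterion has none. Excluding them requires control of its derivatives.

## Appendix

**Proof of Theorem 3.** Put $2a=\nu+k+l$, $w=\alpha+\beta z$ and $Q=r^2+\|z\|^2+\|w\|^2$. The density of $(Z_0,Z,W-\beta Z)$ at $(z_0,z,\alpha)$ is $u=C_0Q^{-a}$, where $C_0$ is a normalizing constant. Define

$$F=\int u\,dz,\qquad A=\int gu\,dz,\qquad H=F\,\Psi(A/F).$$

Then $h=A/F$ and $R(\beta)=\iint H\,d\alpha\,dz_0$.

*Step 1: an equation for $u$.* On functions of $w$ we have $\Delta_\alpha=\Delta_w$, $\Delta_\beta=\|z\|^2\Delta_w$ and $N=w\cdot\nabla_w$. Direct differentiation gives

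$$\nabla_wu=-\frac{2a\,w\,u}{Q},\qquad(N+2a)u=\frac{2a(r^2+\|z\|^2)u}{Q}.$$

Hence $(r^2+\|z\|^2)\nabla_wu+w\,(N+2a)u=0$. Taking the divergence in $w$ yields

$$\mathcal Pu=0,\qquad\mathcal P=r^2\Delta_\alpha+\Delta_\beta+(N+l)(N+2a).\tag{6}$$

The coefficients of $\mathcal P$ do not involve $z$.

*Step 2: domination.* Restrict $\beta$ to a ball. Let $D,D'$ be any of $r\partial_{\alpha_i}$, $\partial_{\beta_{ij}}$, $N_\alpha$, $N_\beta$. Both $\|Dw\|$ and $\|DD'w\|$ are at most $C(r+\|z\|+\|\alpha\|)\le C\sqrt Q$. Therefore

$$|Du|+|DD'u|\le Cu.$$

In particular $\log u$ is uniformly Lipschitz in $(\alpha,\beta)$. For almost every $z_0$, the integral $M=\int(1+\|g\|^2)u\,dz$ is thus finite for all $(\alpha,\beta)$, and $F$ and $A$ can be differentiated twice under the integral sign.

By the Cauchy–Schwarz inequality, $h$, $Dh$ and $DD'h$ have norm at most $C(M/F)^{1/2}$. Since $\Psi''$ is bounded,

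$$|H|+|DH|+|DD'H|\le CM\le C\,M|_{\beta=0}.$$

The right side is integrable in $(\alpha,z_0)$. So $R$ is twice continuously differentiable, and its derivatives may be taken under the integral sign.

*Step 3: the chain rule.* By (6), $\mathcal PF=0$ and $\mathcal P(Fh)=0$. The operator $v\mapsto F^{-1}\mathcal P(Fv)$ is the sum of $\sum_{D\in\mathcal D}D^2$ and a vector field, and it annihilates $h$. Applying it to $\Psi(h)$ gives

$$\mathcal PH=F\sum_{D\in\mathcal D}\Psi''(h)[Dh,Dh].\tag{7}$$

*Step 4: integration.* By Step 2, $\int\Delta_\alpha H\,d\alpha=0$. If $v$ and $N_\alpha v$ are integrable, then

$$\int(N_\alpha+l)v\,d\alpha=\int\operatorname{div}_\alpha(\alpha v)\,d\alpha=0,$$

as one sees with a cutoff $\chi(\alpha/n)$. Use this first for $v=(N+2a)H$ and then for $v=N_\beta H$. We obtain

$$\int(N+l)(N+2a)H\,d\alpha=\int(N_\beta+2a-l)N_\beta H\,d\alpha.$$

Since $2a-l=\nu+k$, integrating (7) over $(\alpha,z_0)$ proves (5). ∎

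**Proof of Theorem 2.** Standardize $X$, so that $X=\sigma G$ with $\sigma^{-2}\sim\chi^2_\nu$ under (T) and $\sigma=1$ under (N). Let $\mathcal I=\mathcal U\cap\mathcal S$. Suppose, for a contradiction, that $\mathcal I\neq\mathcal U$ and $\mathcal I\ne\mathcal S$.

The projection $P_{\mathcal S^\perp}$ is one-to-one on $\mathcal U\cap\mathcal I^\perp$. Let $Z_0$, $Z$ and $W$ be orthonormal coordinates of $X$ in $\mathcal I$, $\mathcal S\cap\mathcal I^\perp$ and $P_{\mathcal S^\perp}\mathcal U$, respectively. For some $\beta_0$, the vectors $P_{\mathcal U}X$ and $(Z_0,W-\beta_0Z)$ generate the same $\sigma$-field. Varying $\beta$ gives a continuous family of subspaces that contain $\mathcal I$. Hence $\beta_0$ is a local maximizer of $R(\beta)$.

*Step 1: $m_{\mathcal U}=m_{\mathcal I}$.* Assume (T). At $\beta_0$ the gradient of $R$ vanishes and the Hessian is negative semidefinite, so the left side of (5) is at most zero. Thus $\nabla_\alpha h=0$ at $\beta_0$. This means that $m_{\mathcal U}$ is a function of $Z_0$, which is the claim.

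Assume (N). Take $\lambda<1$ close to one and an independent standard normal vector $G'$. Put

$$T=W-\lambda^{-1}\beta_0Z,\qquad T'=\lambda T+\sqrt{1-\lambda^2}\,G'.$$

Then $(Z_0,Z,T')$ has the law of $(Z_0,Z,W-\beta_0Z)$. Jensen's inequality gives $R(\beta_0)\le R(\beta_0/\lambda)$, and local maximality forces equality. By strict convexity, $\mathbb E(m\mid Z_0,T)=\mathbb E(m\mid Z_0,T')$ almost surely. Since $(Z_0,T,T')$ has a positive density, both sides are functions of $Z_0$ alone. The claim follows.

*Step 2: a Fourier transform vanishes on an open set.* For every $\mathcal U'\supseteq\mathcal I$, strong convexity gives

$$\mathbb E\Psi(m_{\mathcal U'})\ge\mathbb E\Psi(m_{\mathcal I})+c\,\mathbb E\|m_{\mathcal U'}-m_{\mathcal I}\|^2.$$

By Step 1 and local maximality, $m_{\mathcal U'}=m_{\mathcal I}$ for all such $\mathcal U'$ near $\mathcal U$. Let $\bar m$ be any coordinate of $m-m_{\mathcal I}$ in an orthonormal basis of $\mathbb H$. It is a function of $X_{\mathcal S}=(Z_0,Z)$, and

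$$\mathbb E\big(\bar m\,e^{i\xi^TX}\big)=0\tag{8}$$

for all $\xi$ in these subspaces $\mathcal U'$.

Fix $\xi_0\in\mathcal U\setminus\mathcal S$. Choose a basis of $\mathcal U$ that contains $\xi_0$ and a basis of $\mathcal I$. Perturbing $\xi_0$ in this basis shows that (8) holds in a full neighborhood of $\xi_0$.

*Step 3: analytic continuation.* With $k=\dim\mathcal S$, consider

$$K(\zeta,s)=\mathbb E\big(\bar m\exp(i\zeta^TX_{\mathcal S}-s\sigma^2)\big)$$

on the convex domain $\{(\zeta,s)\in\mathbb C^k\times\mathbb C:\|\operatorname{Im}\zeta\|^2<\operatorname{Re}s\}$. On this domain the exponential has squared $L^2$ norm

$$\mathbb E\exp\{2\sigma^2(\|\operatorname{Im}\zeta\|^2-\operatorname{Re}s)\}\le1,$$

so $K$ is holomorphic.

Conditioning on $(\sigma,X_{\mathcal S})$ shows that the left side of (8) equals $K(\xi_{\mathcal S},\|P_{\mathcal S^\perp}\xi\|^2/2)$. Hence $K$ vanishes on an open set of real points, and therefore identically. Letting $s\downarrow0$ gives $\mathbb E(\bar m\,e^{i\zeta^TX_{\mathcal S}})=0$ for all real $\zeta$, so $\bar m=0$. Thus $m=m_{\mathcal I}$, which contradicts the minimality of $\mathcal S$.

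Finally, $\mathcal U\supseteq\mathcal S$ implies $m_{\mathcal U}=m$, and such a $\mathcal U$ is a global minimizer of $L$. ∎

**Proof of Theorem 5.** Apply Theorem 3 with $k_0=0$, $k=l=1$ and $\Psi=\|\cdot\|^2$. By sphericity, $L=\mathrm{const}-R(\cot\vartheta)$. The function $R$ is even and does not depend on $p$. Identity (5) reads

$$(1+\beta^2)R''+(\nu+2)\beta R'=V(\beta),$$

where

$$V(\beta)=2\,\mathbb E\big(\|h_\alpha\|^2+\|h_\beta\|^2+\|\alpha h_\alpha+\beta h_\beta\|^2\big)$$

and subscripts denote derivatives. Thus $V$ is continuous. Since $R'(0)=0$,

$$R'(\beta)=(1+\beta^2)^{-1-\nu/2}\int_0^\beta(1+s^2)^{\nu/2}V(s)\,ds.\tag{9}$$

We claim that $V(0)>0$. Otherwise $h(\cdot,0)=\mathbb Em$ and $h_\beta(\cdot,0)=0$. With $\bar g=g-\mathbb Em$, the integral $\int\bar gu\,dz=F(h-\mathbb Em)$ and its $\beta$-derivative then vanish at $\beta=0$. That is,

$$\int\frac{\bar g(z)\,dz}{(s+z^2)^{a}}=0=\int\frac{z\,\bar g(z)\,dz}{(s+z^2)^{a+1}}\qquad\text{for all }s>1.$$

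Write $x^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tx}dt$. Uniqueness of Laplace transforms gives $\int\bar ge^{-tz^2}dz=\int z\bar ge^{-tz^2}dz=0$ for all $t>0$. A second application, in the variable $z^2$, shows that the even and odd parts of $\bar g$ vanish. This contradicts the assumption that $m$ is nonconstant.

Minimizing the integrand of $V$ over $h_\beta$ gives

$$V(\beta)\ge\frac{2}{1+\beta^2}\,\mathbb E\big\{(1+\beta^2+\alpha^2)\|h_\alpha\|^2\big\}.$$

Substitute $\alpha=\sqrt{1+\beta^2}\sinh x$. The expectation becomes $\mathbb E\|\partial_xh\|^2$, where $x$ has density proportional to $\cosh^{-\nu}x$. Every log-concave law on the line satisfies a Poincaré inequality $\mathrm{Var}(v)\le C\,\mathbb E(v')^2$ [4]. Applying it to each coordinate of $h$ yields

$$V(\beta)\ge c\,\frac{R(\beta)-\|\mathbb Em\|^2}{1+\beta^2}\ge c\,\frac{R(\beta)-R(0)}{1+\beta^2}.$$

By (9) and $V(0)>0$, the function $R$ is strictly increasing on $[0,\infty)$. Use the last display away from zero and the continuity of $V$ near zero. This gives $V(\beta)\ge c/(1+\beta^2)$ for all $\beta\ge0$.

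Restricting the integral in (9) to $[\beta/2,\beta]$ now gives $R'(\beta)\ge c\beta(1+\beta^2)^{-2}$. At $\beta=\cot\vartheta$,

$$\frac{dL}{d\vartheta}=(1+\beta^2)R'(\beta)\ge c\sin\vartheta\cos\vartheta.$$

Along the flow $\dot\vartheta=-dL/d\vartheta$, so the time derivative of $\log\tan\vartheta$ is at most $-c$. ∎

We next introduce the auxiliary lemma for Theorems 6 and 7. Let $(Z,W)\in\mathbb R^k\times\mathbb R^{p-k}$ be linear coordinates of $X$, and let $f_Z(z)=\int f(z,w)\,dw$. Call $z_*$ a *good point* if $0<f_Z(z_*)<\infty$ and

$$\varepsilon^{-k}\int_{\|z-z_*\|<\varepsilon}\|f(z,\cdot)-f(z_*,\cdot)\|_1\,dz\to0\qquad(\varepsilon\downarrow0).$$

By Lebesgue's differentiation theorem for $L^1$-valued functions, $Z$ is almost surely a good point. Let $W_*$ have density $f(z_*,\cdot)/f_Z(z_*)$ and characteristic function $\phi_*$. Since $W_*$ has a density, $|\phi_*|<1$ off the origin and $\phi_*$ vanishes at infinity.

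**Lemma 8.** *Let $z_*$ be a good point, and let $\Psi$ be the square on $\mathbb R$ or the maximum on $\mathbb R^J$. Let $\gamma$ be a smooth map from $\mathbb R^k$ to the domain of $\Psi$, with period $T$ in each variable. Put*

$$\Lambda(\theta)=T^{-k}\int_{[0,T]^k}\Psi\big(\mathbb E\,\gamma(x-\theta W_*)\big)\,dx,\qquad\theta\in\mathbb R^{k\times(p-k)}.$$

*Suppose that a bounded open set $O$ satisfies*

$$\max_{\partial O}\Lambda<\max_{\overline O}\Lambda<\Lambda(0).\tag{10}$$

*Then $-R$ has a trap in $Gr(p,k)$ for some $m=g(Z)$ with $g$ smooth and compactly supported.*

*Proof.* Let $\mathcal U_\theta$ be the subspace that corresponds to the reduction $Z+\theta W$. The map $\theta\mapsto\mathcal U_\theta$ is a chart of $Gr(p,k)$. Take

$$g(z)=\chi(z)\gamma(z/\delta),\qquad\chi(z)=\chi_0\big((z-z_*)/\varepsilon\big),$$

where $\chi_0$ is a fixed smooth bump with values in $[0,1]$. Let $j\in\{1,2\}$ be the degree of homogeneity of $\Psi$. As in (4), $R(\mathcal U_{\delta\theta})=\int\tilde\Psi(A,F)\,dy$ with

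$$A(y)=\int\gamma(y/\delta-\theta w)\,(\chi f)(y-\delta\theta w,w)\,dw,\qquad F(y)=\int f(y-\delta\theta w,w)\,dw.$$

Linear maps act continuously on $L^1$, and $\tilde\Psi$ is Lipschitz on the relevant cone. So, as $\delta\to0$, we may drop the shifts $\delta\theta w$ at a cost $o(1)$, uniformly for bounded $\theta$. This gives

$$R(\mathcal U_{\delta\theta})=\int\chi(y)^j\,\tilde\Psi\Big(\int\gamma(y/\delta-\theta w)f(y,w)\,dw,\ f_Z(y)\Big)dy+o(1).$$

Replacing $f(y,\cdot)$ by $f(z_*,\cdot)$ in both arguments costs at most

$$C\int\chi(y)^j\|f(y,\cdot)-f(z_*,\cdot)\|_1\,dy.$$

This is $o(\varepsilon^k)$ as $\varepsilon\to0$, uniformly in $\delta$ and $\theta$.

What remains is the integral of $\chi^j$ against a bounded function of period $\delta T$ with mean $f_Z(z_*)\Lambda(\theta)$. As $\delta\to0$, it tends to $f_Z(z_*)\Lambda(\theta)\int\chi^j$, uniformly in $\theta$.

Choose first $\varepsilon$ and then $\delta$ small. Then $R(\mathcal U_{\delta\theta})/(f_Z(z_*)\int\chi^j)$ is as close as we like to $\Lambda(\theta)$ on $\overline O\cup\{0\}$. By (10), the set $\{\mathcal U_{\delta\theta}:\theta\in O\}$ is a trap. ∎

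**Proof of Theorem 6.** Corollary 4 shows that 1 implies 2, and 2 clearly implies 3. Assume 3. Fix a unit vector $v$, let $W=v^TX$, and let $Z$ consist of the $k=p-1$ coordinates in $v^\perp$. Let $z_*$ be a good point and $\lambda\in(0,1)$.

*Step 1: for every $T>0$ there is $\xi_T$, independent of $W_*$, such that $W_*$ and $\lambda W_*+\xi_T$ have the same law modulo $T$.*

The laws of $\lambda W_*+\xi$ modulo $T$, with $\xi$ independent of $W_*$, form a weakly compact convex set. If the claim fails, the Hahn–Banach theorem gives a smooth $T$-periodic function $\eta$ with

$$\mathbb E\,\eta(W_*)>\max_s\mathbb E\,\eta(\lambda W_*+s).$$

Let $(s_j)$ be a fine finite grid in $[0,T]$, and put

$$\Lambda_1(t)=\frac1T\int_0^T\max_j\mathbb E\,\eta(s_j-x+tW_*)\,dx.$$

Then $\Lambda_1(\lambda)\le\max_s\mathbb E\eta(\lambda W_*+s)$, while $\Lambda_1(1)\ge\mathbb E\eta(W_*)-\|\eta'\|_\infty\cdot\text{mesh}$. So $\Lambda_1(1)>\Lambda_1(\lambda)$ if the grid is fine enough.

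Let $\bar\eta$ be the mean of $\eta$. Jensen's inequality gives $\bar\eta\le\Lambda_1\le\Lambda_1(0)$. The Fourier series of $\eta$ and the Riemann–Lebesgue lemma give $\Lambda_1(t)\to\bar\eta$ as $t\to\infty$. Hence $\Lambda_1(t_1)<\Lambda_1(1)$ for some $t_1>1$.

Index the components of $\gamma$ by $j$ and by signs $\omega\in\{\pm1\}^k$, and set

$$\gamma_{j,\omega}(x)=\eta(s_j-x_1)+\tau\sum_{i=1}^k\omega_i\cos(2\pi x_i/T).$$

With $\Psi=\max$, the function in Lemma 8 is

$$\Lambda(\theta)=\Lambda_1(\theta_1)+\frac{2\tau}\pi\sum_{i=1}^k\big|\phi_*(2\pi\theta_i/T)\big|.$$

Take $O=(\lambda,t_1)\times(-1,1)^{k-1}$ and $\tau>0$ small. The function $\Lambda$ is a sum of $k$ functions of one coordinate each. Each of them is larger at some interior point of its interval than at both endpoints. This gives the first inequality in (10). The second holds because $|\phi_*|<1$ off the origin.

Lemma 8 provides a smooth $g=(g_1,\dots,g_J)$ for which $-R$ has a trap. Let $\bar g$ be the average of its components. For small $c>0$, define

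$$\mathbb P(Y=j\mid X)=J^{-1}+c\,(g_j-\bar g)(Z).$$

The error rate of this response is a constant minus $cR$. It therefore has a trap, which contradicts 3.

*Step 2: $W_*$ is self-decomposable.* Take $T=2\pi\,n!$ and $\xi_T\in[-T/2,T/2)$. The triangle inequality for the distance to $T\mathbb Z$ gives

$$\mathbb P(|\xi_T|>2M)\le2\,\mathbb P(|W_*|>M).$$

So a subsequence of $(\xi_T)$ converges in law to some $\xi$. Step 1 gives $\phi_*(t)=\phi_*(\lambda t)\,\mathbb Ee^{it\xi}$ for all rational $t$, and continuity extends this to all $t$. This proves the last assertion of the theorem.

*Step 3: normality under (L).* We use two classical facts. A self-decomposable law is infinitely divisible [16, Proposition 15.5]. An infinitely divisible law with nonzero Lévy measure has $\mathbb E\exp(c|W|\log|W|)=\infty$ for large $c$ [16, Theorem 26.1]. By (L) and Fubini's theorem, $W_*$ is therefore normal for almost every good point.

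Thus, for every direction $v$ and almost every line parallel to $v$, the restriction of $f$ to the line is almost everywhere zero or almost everywhere a multiple of a normal density. The set $\{f>0\}$ is then invariant under all translations, up to null sets. So $f>0$ almost everywhere.

The function $\log f$ is almost everywhere quadratic in each coordinate separately, and hence equals a polynomial almost everywhere. Indeed, by Fubini's theorem we can choose three values of $x_1$ at which the sections of $\log f$ have the same property in $p-1$ variables and interpolate $\log f$ almost everywhere. Lagrange's formula and induction on the number of variables prove the claim.

The third derivative of this polynomial vanishes in every direction, so its degree is at most two. Hence $X$ is normal. ∎

**Proof of Theorem 7.** Here $\Psi$ is the square. By Lemma 1 it suffices to find a square integrable link, since it can be approximated in $L^2$ by links in $C_c^\infty$. For $k=1$ and $\gamma=\cos$, the function in Lemma 8 is $\Lambda=|\phi_*|^2/2$.

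*(a)* Assume the coordinates are i.i.d. with density $q\in L^2$. Take

$$Z=\frac{X_1+X_2}2,\qquad W=\Big(\frac{X_1-X_2}2,X_3,\dots,X_p\Big).$$

The map $z\mapsto f(z,\cdot)$ is continuous into $L^1$, so every $z$ with $f_Z(z)>0$ is a good point. The function

$$\mathcal W(z,t)=\int q(z+w)\,q(z-w)\,e^{itw}\,dw$$

is real, continuous and even in $t$. Up to scaling it is the Wigner transform of $q$.

Hudson's theorem [11] states that a nonzero function in $L^2(\mathbb R)$ with nonnegative Wigner transform is the exponential of a quadratic polynomial. Since $q$ is not normal, $\mathcal W(z_*,t_1)<0$ for some $z_*$ and some $t_1>0$. Then $\mathcal W(z_*,0)>0$, so $\mathcal W(z_*,t_0)=0$ for some $t_0\in(0,t_1)$. Now

$$\phi_*(\theta)=\frac{\mathcal W(z_*,\theta_1)}{\mathcal W(z_*,0)}\prod_{j=2}^{p-1}\mathbb Ee^{i\theta_jX_1}.$$

This vanishes on the hyperplane $\theta_1=t_0$ and at infinity, but not at $(t_1,0,\dots,0)$. So (10) holds for the intersection of $\{\theta_1>t_0\}$ with a large ball.

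*(b)* Assume $X$ is spherical, with first coordinate $Z$, and suppose that no link produces a trap.

*Step 1: $X$ is a normal scale mixture.* At a good point, $\phi_*$ is real and radial. If it took a negative value, it would vanish on a sphere of smaller radius, and (10) would hold for a large annulus with that inner boundary. Hence $\phi_*\ge0$ at all good points.

Write $\mathbb Ee^{i\xi^TX}=\psi(\|\xi\|^2)$. For $\|\theta\|^2=s$,

$$\psi(s+t^2)=\mathbb E\big\{e^{itZ}\,\mathbb E(e^{i\theta^TW}\mid Z)\big\}.$$

So $t\mapsto\psi(s+t^2)$ is positive definite for every $s\ge0$. The same holds for the smooth function $\psi_\varepsilon(s)=\int\psi(s+\varepsilon x)\chi(x)\,dx$, where $\chi$ is a smooth density supported in $(1,2)$.

For a smooth positive definite function, $(-1)^n$ times the derivative of order $2n$ at zero is nonnegative. Therefore

$$(-1)^n\frac{(2n)!}{n!}\,\psi_\varepsilon^{(n)}(s)\ge0\qquad\text{for all }n\text{ and }s.$$

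Thus $\psi_\varepsilon$ is completely monotone, and so is its pointwise limit $\psi$. By Bernstein's theorem, as in [17], $X$ has the law of $\sigma G$. Here $\sigma>0$ almost surely, because $X$ has a density.

*Step 2: a bounded $\sigma$ is constant.* Suppose $\sigma$ is nonconstant with essential supremum $1$. Let $q$ be the density of $Z$, and $\varphi$ the standard normal density. Since $\mathbb P(\sigma^2\ge5/6)>0$,

$$q(y)\ge ce^{-0.6y^2},\qquad\mathbb Ee^{sZ}\ge ce^{0.4s^2}.\tag{11}$$

Put $e_s=e^{sZ}/\mathbb Ee^{sZ}$ and

$$m=e_s+e_{-s}-\tfrac12(e_{2s}+e_{-2s}).$$

Let $u$ be a unit vector with first coordinate $\mu/s$, where $|\mu|\le1$, and let $j\in\{\pm1,\pm2\}$.

Under the probability $e_{js}\,d\mathbb P$, the law of $\sigma$ is reweighted by $e^{j^2s^2\sigma^2/2}$, so it concentrates at $1$ as $s\to\infty$. Given $\sigma$, the law of $u^TX$ under this probability is $N(j\mu\sigma^2,\sigma^2)$. By (11), these normal densities depend continuously on $(\sigma,\mu)\in[\frac12,1]\times[-1,1]$ as elements of $L^2(dy/q)$. Also by (11), the $L^2$ norm of $e_{js}1_{\{\sigma<1/2\}}$ is at most $Ce^{-0.15j^2s^2}$. Hence, uniformly in $|\mu|\le1$, the value $R(\operatorname{span}\{u\})$ converges to

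$$\Lambda_\infty(\mu)=\int\Big\{\varphi(y-\mu)+\varphi(y+\mu)-\frac{\varphi(y-2\mu)+\varphi(y+2\mu)}2\Big\}^2\frac{dy}{q(y)}.$$

The term in braces is $\varphi-\mu^2\varphi''+O(\mu^4)$ in $L^2(dy/q)$. Therefore

$$\Lambda_\infty(\mu)=\Lambda_\infty(0)-2\mu^2\,\mathrm{Cov}\Big(G_1^2,\ \frac{\varphi(G_1)}{q(G_1)}\Big)+O(\mu^4).$$

The ratio $q(y)/\varphi(y)=\mathbb E\,\sigma^{-1}e^{-(\sigma^{-2}-1)y^2/2}$ is strictly decreasing in $|y|$, so the covariance is positive. Fix $\mu_0\in(0,1)$ with $\Lambda_\infty(\mu_0)<\Lambda_\infty(0)$.

For large $s$, the function $R$ is larger at $u_1=0$ than on the boundary of the band $\{|u_1|<\mu_0/s\}$. On the closed band, $(Z,u^TX)$ has a positive density, so $R<\mathbb Em^2=\max R$ there. The band is thus a trap, a contradiction. Steps 1 and 2 prove (b).

*(c)* Let $rb$, with $\|b\|=1$, be a point of the support farthest from the origin. Put $Z=b^TX$ and $W=P_{b^\perp}X$. Every line other than $\operatorname{span}\{b\}$ corresponds to a reduction $v^TW-\beta Z$, with $v$ a unit vector in $b^\perp$ and $\beta\in\mathbb R$. Let $F_{v,\beta}$ be the density of this reduction.

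Choose a good point $z\in(0,r)$ close to $r$, and put $\eta=(r^2-z^2)^{1/2}$. Then $\|W\|\le\eta$ whenever $|Z|\ge z$. Consider the band $\mathcal O=\{|\beta|<2\eta/z\}$.

The density $f$ is bounded, and it is continuous off the boundary of its convex support. A hyperplane through the origin meets that boundary in a null subset of the hyperplane. Dominated convergence and compactness therefore give, as $\eta\to0$,

$$F_{v,\beta}(\alpha)=(1+o(1))\,F_{v,0}(0)\tag{12}$$

uniformly on the closed band and for $|\alpha|\le4\eta$. Moreover $\inf_vF_{v,0}(0)>0$.

Let $q_v$ be the conditional density of $v^TW$ given $Z=z$. It is log-concave and supported in $[-\eta,\eta]$. Take

$$m=1_{\{z\le|Z|\le z+\delta\}}\big/\mathbb P(z\le Z\le z+\delta).$$

By symmetry of $X$, the density of $v^TW-\beta Z$ under $m\,d\mathbb P$ converges, as $\delta\to0$, to

$$q_v(\beta z+\alpha)+q_v(\beta z-\alpha).$$

The convergence holds in $L^1$, uniformly on the closed band, because $z$ is a good point. For fixed $z$ and small $\delta$, these densities are uniformly bounded and supported in $[-4\eta,4\eta]$. So the convergence also holds in $L^2$. By (12), for $\eta$ small and then $\delta$ small,

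$$R(v,\beta)=(1+o(1))\,\frac{2}{F_{v,0}(0)}\big\{\|q_v\|_2^2+(q_v*q_v)(2\beta z)\big\}$$

uniformly on the closed band. The convolution term vanishes on $\partial\mathcal O$.

Let $s_v^2$ be the variance of $q_v$. A log-concave density satisfies $\|q_v\|_2^2\le\|q_v\|_\infty\le1/s_v$ [15, Lemma 5.5]. Any density with variance $2s_v^2$ has supremum at least $(24s_v^2)^{-1/2}$. Hence

$$\max(q_v*q_v)\ge\|q_v\|_2^2/5,$$

and this maximum is attained at a value $2\beta z$ with $|\beta|\le\eta/z$. Consequently

$$\sup_{\mathcal O}R\ge\big(\tfrac65-o(1)\big)\max_{\partial\mathcal O}R.$$

Finally, $R(\operatorname{span}\{b\})=\mathbb Em^2\to\infty$ as $\delta\to0$, while $R$ stays bounded on the band. So $\mathcal O$ is a trap. It lies within the angle $2\eta/z$ of $b^\perp$, and this angle can be made arbitrarily small. ∎
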